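# A Sharp Smoothness Threshold for Actor-Critic Regulation of Drift-Free Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a limit is established on the infinite-horizon quadratic cost of actor-critic control for underactuated drift-free systems. If the critic is nonnegative near the target and has Lipschitz third derivatives, then its greedy policy has infinite cost from almost every initial state, whatever the number of neurons. The obstruction extends to a class of online learning laws with exponentially decaying probing: the initial states and weights that give finite cost and convergence to such a critic form a null set. The smoothness threshold is sharp. For every known analytic, bracket-generating system with independent input fields, a positive definite critic is constructed whose third derivatives are Hölder continuous with every exponent below one. Its greedy policy is $\varepsilon$-optimal on a given compact set, outside a subset of measure $\varepsilon$. Both results apply to models of image-based visual servoing (IBVS) and wheeled mobile robots (WMR).

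## I. Introduction

Continuous-time actor-critic methods approximate the value function by a smooth critic and compute the control from a gradient [2], [3]. In [1], Dani and Bhasin develop such a method for drift-free systems $\dot x=g(x,\theta)u$ with an unknown parameter $\theta$. Their objective is near-optimal infinite-horizon regulation, and their stability theorem asserts uniform ultimate boundedness. Both of their examples have fewer inputs than states. The question studied here is whether, for such systems, boundedness can be improved to a bound on the infinite-horizon cost.

Several obstructions are known for these systems. Brockett's condition [4] excludes asymptotic stabilization by smooth static feedback. Smooth time-varying feedback can stabilize [5], but exponential stabilization requires non-Lipschitz feedback [6]. Quadratic costs can also fail to give stability in model predictive control [7]. These results concern all initial states near the target, so they leave room for good performance from most of them. Indeed, a discontinuous feedback gives exponential convergence outside a null set for chained systems [8]. The closed loop of a greedy policy is a horizontal gradient flow, and such flows are analyzed for generic polynomials in [9], [10]. A generic analysis does not cover critics that are deliberately degenerate at the target.

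Among positive results, the finite-horizon loss of a greedy policy is bounded by the Sobolev error of the critic in [11]. In [12], smooth greedy policies approach the optimal cost under regularity and Lyapunov hypotheses, with the cost evaluated on finite horizons that grow along the approximating sequence. Nearly optimal discontinuous feedbacks are assembled from patches around trajectories in [13].

The contribution of this paper is to identify the Hölder class of the critic at which infinite-horizon performance is lost.

- For a critic of class $C^{3,1}$ that is nonnegative near the target, the cost is infinite almost everywhere. If the critic is positive definite, the cost grows at least logarithmically in time (Corollary 1). No genericity is assumed.
- The infinite-cost conclusion persists for almost every initial state and weight when such a critic is the limit of a learning law satisfying Assumption 3 (Theorem 1). The laws of [1] are covered under the conditions of Remark 1.
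- For analytic bracket-generating systems with independent input fields, positive definite critics belonging to every class $C^{3,\alpha}$, $\alpha<1$, are nearly optimal on a compact set outside a subset of arbitrarily small measure (Theorem 2). This is an existence result for a known model.

The construction borrows from [5], [14] the use of trajectories with controllable linearization, and from [13] the assembly of a feedback along finitely many trajectories. The additional difficulty is that the feedback must come from a single positive function with almost four bounded derivatives.

## II. System Model and Control Objective

### A. System Dynamics

The system is
$$\dot x=g(x,\theta)u, \tag{1}$$
where $u\in\mathbb R^m$ and $x$ lies in a connected open set $\mathcal D\subset\mathbb R^n$. The target is $0\in\mathcal D$. The true parameter is suppressed, and $g_0=g(0)$. Hölder and Lipschitz conditions are understood locally. The positive constants $c,C$ may change from line to line.

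**Assumption 1.** The function $g$ is $C^{1,1}$, and $r=n-\operatorname{rank}g_0\ge1$.

The following stronger assumption is needed only for the construction.

**Assumption 2.** The function $g$ is real analytic and has rank $m<n$ everywhere. Its columns and their iterated Lie brackets span $\mathbb R^n$ at every point.

Assumption 2 implies $m\ge2$, $n\ge3$ and $r=n-m$.

### B. Controller Objective

For positive definite matrices $Q,R$, the cost is
$$J_T=\int_0^T\left(x^TQx+u^TRu\right)dt. \tag{2}$$
It is set to infinity if the solution ceases to exist before time $T$. Let $V^*(x_0)$ be the infimum of $J_\infty$ over all controls. Under Assumption 2, the Chow–Rashevskii theorem joins any two points by an admissible path, and nearby points by short paths. Hence $V^*$ is finite and continuous. Its differentiability is not assumed.

A *critic* is a function $V$ with $V(0)=0$, and its *greedy policy* is $-\frac12R^{-1}g^T\nabla V$. After a linear change of input, $R=\frac12I$. The greedy closed loop then satisfies
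$$u=-g^T\nabla V,\qquad \dot V=-|u|^2. \tag{3}$$
Its solutions are called *trajectories of $V$*. The same term is used for locally defined functions $V$.

## III. Actor-Critic Structure

### A. Learning Laws

Let $w$ collect the critic variables, and let $\eta$ collect the errors that the learning laws are designed to remove. The closed loop is
$$\dot x=g(x)\big(\hat u(x,\eta,w)+d(t)\big),\qquad \dot\eta=-K\eta+F_\eta,\qquad \dot w=F_w, \tag{4}$$
where $d$ is a probing signal and $F=(F_\eta,F_w)$ depends on $(x,\eta,w,d)$.

**Assumption 3.** The functions $\hat u,F$ are Lipschitz, and $K+K^T\succ0$. The signal $d$ is fixed and continuous, with $|d(t)|\le Ce^{-\mu t}$ for some $\mu>0$. There is an open set $\mathcal W$ such that, near each point with $w\in\mathcal W$ and $(x,\eta,d)=0$, the functions $\hat u,F$ are $C^{1,1}$ and
$$\hat u(0,\eta,w)=0,\qquad \hat u(x,0,w)=-g^T\nabla\hat V_w(x), \tag{5}$$
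$$|F|\le C\big(|x|(|\hat u|+|\eta|+|d|)+|x|^4\big). \tag{6}$$
Each $\hat V_w$ is a critic of class $C^{3,1}$.

**Remark 1.** In the notation of [1], take
$$\eta=(\theta-\hat\theta,\ \hat W_a-\hat W_c),\quad w=(\hat W_c,\Gamma),\quad K=\operatorname{diag}\Big(k_{cl}\gamma_\theta\sum_j\mathcal Y_j^T\mathcal Y_j,\ \gamma_{a2}I\Big).$$
Suppose that the model regressor is $C^{1,1}$, and that the basis $\phi$ is $C^{3,1}$ with $\phi(0)=0$ and $\phi'(0)=0$. Suppose also that the history stack is fixed, has full rank and contains exact derivatives. Every remaining term of the update laws contains $\phi'(x)$ together with either $\hat u$ or $\hat W_a-\hat W_c$. Thus Assumption 3 holds, with $\mathcal W$ the set of weights near which the Lipschitz projections are inactive.

### B. Greedy Policy Near the Target

Let $V\in C^{3,1}$ be a critic that is nonnegative near $0$. Define
$$P=\nabla^2V(0)\succeq0,\qquad \Lambda=g_0^TPg_0,\qquad v=g^T\nabla V,\qquad p=\Pi v,$$
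where $\Pi$ is the orthogonal projection onto $\operatorname{ran}\Lambda$.

Since $\ker\Lambda=\ker Pg_0$, the matrix $g_0^TP$ has the same range as $\Lambda$. It maps $E_s=g_0\operatorname{ran}\Lambda$ bijectively onto that range. The space $E_y=g_0\ker\Lambda$ lies in $\ker P$. Choose a complement $E_z$ of $E_y$ in $\ker g_0^TP$. Then
$$\mathbb R^n=E_s\oplus E_y\oplus E_z,\qquad \operatorname{ran}g_0=E_s\oplus E_y,$$
and the state is split accordingly as $x=x_s+y+z$.

**Lemma 1.** Near the origin,
$$|x_s|+|x|^2\le C(|p|+|y|^2+|z|), \tag{7}$$
$$|v-p|\le C|x|(|p|+|y|^2+|z|). \tag{8}$$
Moreover, $e^{A_0t}$ is bounded for $t\ge0$, where $A_0=-g_0g_0^TP$.

*Proof.* Since $p=g_0^TPx_s+O(|x|^2)$, one has $|x_s|\le C(|p|+|x|^2)$. Absorbing the term $|x_s|^2$ gives (7).

The restriction of $V$ to $E_y$ is nonnegative and has zero Hessian at $0$. Its cubic Taylor term therefore vanishes, and its gradient is $O(|y|^3)$. Also $\nabla V(y)=O(|y|^2)$. For a unit vector $b\in\ker\Lambda$, it follows that
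$$b^Tv(y)=\nabla V(y)^Tg_0b+\nabla V(y)^T(g(y)-g_0)b=O(|y|^3).$$
The derivative of $b^Tv$ is Lipschitz and vanishes at $0$. Hence $|b^Tv(x)-b^Tv(y)|\le C|x|(|x_s|+|z|)$, and (8) follows from (7).

Finally, $A_0$ vanishes on $E_y\oplus E_z$. On $E_s$ it is conjugate to $-\Lambda|_{\operatorname{ran}\Lambda}$. ∎

## IV. Cost Analysis for Smooth Critics

**Theorem 1.** Let Assumptions 1 and 3 hold. Let $\mathcal F$ be the set of initial conditions $(x,\eta,w)$ of (4) for which

1. $J_\infty<\infty$, and
2. $(\eta,w)\to(0,w_\infty)$, where $w_\infty\in\mathcal W$ and $\hat V_{w_\infty}\ge0$ near the origin.

Then $\mathcal F$ has Hausdorff codimension at least $r$. In particular, it has Lebesgue measure zero.

*Proof. Step 1: finite cost forces exponential convergence.* Fix a solution starting in $\mathcal F$. Then $x\in L^2$. Also $x\to0$, since otherwise it would cross a fixed small annulus infinitely often at bounded speed.

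Apply Lemma 1 to $V=\hat V_{w_\infty}$. With $\tilde w=w-w_\infty$ and a constant $\beta\ge1$ to be chosen, define
$$S=|y|^2+|z|+|\tilde w|,\qquad N=\big(|p|^2+|\eta|^2+\beta^2e^{-2\mu t}\big)^{1/2}.$$
The following estimates hold for almost all large $t$, with constants $C$ independent of $\beta$. By (5) and the Lipschitz continuity of $D_x\hat u$,
$$\hat u=-v+O\big(|x|(|\eta|+|\tilde w|)\big). \tag{9}$$
For the applied control $u=\hat u+d$, (6)–(9) give
$$|u|+|\hat u|\le C(N+|x|S),\qquad |F|\le C|x|(N+|x|S).$$
The vector $g_0u$ has no $E_z$ component, so $|\dot z|\le C|x||u|$. The derivative of $|y|^2$ obeys the same bound. Therefore
$$|\dot S|\le C\big(|x|N+|x|^2S\big). \tag{10}$$

Next, $\dot p=\Lambda u+O(|x||u|)$ and $\Lambda v=\Lambda p$. Thus
$$\dot p=-\Lambda p+O\big(|x|(N+S)+e^{-\mu t}\big),\qquad \dot\eta=-K\eta+O\big(|x|(N+S)\big).$$
The matrix $\Lambda$ is positive definite on its range. Choosing $\beta$ large enough to absorb the cross term $|p|e^{-\mu t}$ gives, for some $\lambda>0$,
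$$\tfrac{d}{dt}N^2\le-2\lambda N^2+C|x|NS. \tag{11}$$

Set $\Phi=S^2-N^2$. By (10), (11) and Young's inequality,
$$\dot\Phi\ge\lambda N^2-C_1|x|^2S^2\ge-C_1|x|^2\Phi \tag{12}$$
once $C_1|x|^2\le\lambda$. If $\Phi(t_0)>0$ at a sufficiently late time, then
$$\Phi(t)\ge\Phi(t_0)\exp\Big(-C_1\int_{t_0}^t|x|^2\Big). \tag{13}$$
This is impossible, because $x\in L^2$ and $\Phi\to0$. Hence $S\le N$ at all late times. By (11), $N$ decays exponentially. So do $S$ and, by (7), $x$.

*Step 2: the exponentially convergent solutions form a thin set.* Fix a closed ball $\mathcal B\subset\mathcal W$ and an integer $j\ge1$. Consider the part of $\mathcal F$ on which $w_\infty\in\mathcal B$ and, for all $t\ge0$,
$$\|e^{A_0t}\|\le j,\qquad |x|+|\eta|+|\tilde w|+|d|\le je^{-t/j}.$$
By Step 1 and Lemma 1, countably many such parts cover $\mathcal F$.

Let $\zeta$ be the difference of two solutions from one part. By (5) and (6), $DF=0$ at the points with $w\in\mathcal B$ and $(x,\eta,d)=0$. By (5), the derivatives of $\hat u$ with respect to $(\eta,w)$ are $O(|x|)$. Thus, for $t\ge T_0$,
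$$\dot\zeta=\operatorname{diag}(A_0,-K,0)\,\zeta+O(e^{-t/j})|\zeta|,$$
where $A_0$ belongs to the first solution. Both $T_0$ and the constants are uniform over the part. Gronwall's inequality gives $|\zeta(t)|\le C|\zeta(T)|$ for $t\ge T\ge T_0$.

Let $\pi\zeta$ be the orthogonal projection of the state component of $\zeta$ onto $\ker g_0^T$, a space of dimension $r$. This projection annihilates the linear part of the equation, and $\pi\zeta\to0$. Consequently, for a fixed large $T$,
$$|\pi\zeta(T)|\le C|\zeta(T)|\int_T^\infty e^{-t/j}dt\le\tfrac12|\zeta(T)|.$$
The image of the part at time $T$ therefore lies in a Lipschitz graph of codimension $r$. The backward flow is locally Lipschitz and does not increase Hausdorff dimension. ∎

**Corollary 1.** Let Assumption 1 hold, and let $V\in C^{3,1}$ be a critic that is nonnegative near the origin. Its greedy policy has $J_\infty=\infty$ outside a set of initial states of Hausdorff dimension at most $n-r$. If $V$ is positive definite near the origin, there is $c>0$ such that, outside the same set,
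$$\liminf_{T\to\infty}\frac{J_T}{\log T}\ge c.$$

*Proof.* The first claim is Theorem 1 without $\eta,w,d$. In this case, (10)–(12) hold with $N=|p|$ throughout a fixed small ball. If $V$ is positive definite, (3) shows that trajectories entering a suitable smaller ball remain in the first one. Trajectories that never enter have at least linearly growing cost.

A trajectory that enters and has infinite cost satisfies $\Phi(t_0)>0$ at some later time, since otherwise it decays exponentially. Put $I(t)=\int_{t_0}^t|x|^2$. Then (13) gives
$$\dot I=|x|^2\ge cS^2\ge c\,\Phi(t_0)e^{-C_1I}.$$
Integration yields $I(T)\ge C_1^{-1}\log T-O(1)$. ∎

**Remark 2.** Convergence of the learning variables follows from finite cost for bounded solutions along which (6) and $|\hat u|\le C|x|$ hold. Indeed, $F\in L^2$ gives $\eta\in L^2$ and $\eta\to0$, and then $\dot w\in L^1$. Theorem 1 does not address limits at which a projection is active.

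**Remark 3.** The logarithmic rate is attained. Take $\dot y=u\in\mathbb R^2$, $\dot z=y_1u_2-y_2u_1$ and $V=\frac14|y|^4+\frac12z^2$. Then $\frac{d}{dt}|y|^2=-2|y|^4$ and $\dot z=-z|y|^2$, so
$$|x(t)|^2=\frac{|x(0)|^2}{1+2|y(0)|^2t}.$$
Thus $J_T$ is of order $\log T$ whenever $y(0)\ne0$.

## V. Critic Design Below the Threshold

Assumption 2 holds in this section and the next. The plan is to approach the origin along a curve with coordinate $s$, using the critic $s^4\log^2(1/s)$ on that curve. This is fast enough for finite cost. Nearby trajectories must be drawn toward the curve with very little transverse curvature. This is achieved by alternately damping and amplifying the actuated directions.

### A. Arcs and Coordinates

An *arc* is a smooth solution of (1) whose control never vanishes. A solution is *regular* on an interval if its linearization is controllable there. Equivalently, no nonzero solution of the adjoint equation annihilates $g$ throughout the interval.

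Sontag's theorem [14] states that, for an analytic strongly accessible system, the controls that make every solution on $[0,1]$ regular are dense in $C^\infty([0,1],\mathbb R^m)$. It applies under Assumption 2. For a fixed initial state, regularity is preserved by uniformly small changes of the control. Hence any continuous control whose solution exists on $[0,1]$ can be uniformly approximated by a polynomial control giving a regular solution. Since $m\ge2$, adding a small constant makes this control nonvanishing. By analyticity, the resulting arc is regular on every subinterval.

Every compact embedded arc $\gamma$ is a trajectory of some function. In tubular coordinates, with $\nu\perp\dot\gamma(t)$ and $g=g(\gamma(t))$, take
$$V(\gamma(t)+\nu)=\text{const}-\int_0^t|u|^2-u(t)^T(g^Tg)^{-1}g^T\nu. \tag{14}$$
Then $-g^T\nabla V=u$ on $\gamma$. Functions having this property and equal values on $\gamma$ retain it when combined by a partition of unity.

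**Lemma 2.** Near each point of $\mathcal D$ there are analytic coordinates $(s,\xi)\in\mathbb R\times\mathbb R^{n-1}$ in which the trajectories of any $V$ satisfy
$$\dot s=-a\,\partial_sV,\qquad \dot\xi=-aG\,\partial_\xi V. \tag{15}$$
Here $a>0$, and $G\succeq0$ has rank $m-1$. Along every segment on which $\xi$ is constant, the ranges of $G$ span $\mathbb R^{n-1}$.

*Proof.* Take a short analytic regular arc through the point, and let $s$ be the function (14). Let $\xi$ consist of $n-1$ independent analytic first integrals of the nonvanishing field $-gg^T\nabla s$, with $\xi=0$ on the arc. Since $(D\xi)gg^T\nabla s=0$, (15) holds with
$$a=|g^T\nabla s|^2,\qquad aG=(D\xi)gg^T(D\xi)^T.$$

Suppose that $G(s,0)b\equiv0$. Then $\nabla(b^T\xi)$ annihilates $g$ along the arc. As the gradient of a first integral, it therefore also solves the adjoint equation. Regularity gives $b=0$. By analyticity, finitely many derivatives $\partial_s^jG$ have trivial common kernel at the point. This persists in a neighborhood and proves the last claim. ∎

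### B. Transverse Gain Design

Translate such coordinates so that any chosen point of the chart is $(0,0)$. Write $\ell(s)=\log(1/s)$, and call the numbers $2^{-k}$ *dyadic*. In the rest of this section, a prime denotes $-d/ds$.

**Lemma 3.** For small $s>0$ there is a smooth symmetric matrix $H(s)$, vanishing near each dyadic number, such that
$$\|\partial_s^jH(s)\|\le C_js^{-1-j}\ell(s),\qquad j\ge0. \tag{16}$$
For every small dyadic $\rho$, the transition matrix of
$$\xi'=-G(s,0)H(s)\xi \tag{17}$$
from $s=\rho$ to $s=\rho/2$ has norm at most $\rho$.

*Proof. Normal form.* Factor $G(s,0)=BB^T$ with $B$ analytic and of full column rank. Choose a constant matrix $E$ such that $[B\ E]$ is invertible near $0$. Write $B'=BM_1+EM_2$, and solve $\Psi'=-M_1\Psi$ with $\Psi(0)=I$. Introduce new variables $y,z$ by $\xi=B\Psi y+Ez$. For a scalar function $h$ and a matrix function $L$, define a symmetric $H$ by
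$$B^THB=-hI,\qquad B^THE=-\Psi L,\qquad E^THE=0.$$
Then (17) becomes
$$y'=hy+Lz,\qquad z'=A(s)y, \tag{18}$$
where $A=-M_2\Psi$ and $z\in\mathbb R^r$.

Suppose that $\zeta^TA\equiv0$. The vector $b(s)$ defined by $b^TB=0$ and $b^TE=\zeta^T$ then satisfies $b'^TB=0$ and $b'^TE=0$. It is constant, so Lemma 2 gives $\zeta=0$. By analyticity and compactness, there is consequently an integer $q$ with the following property. For each unit $\zeta$, some entry $\varphi$ of $\zeta^TA$ and some $j<q$ satisfy $|\varphi^{(j)}|\ge c$ on a fixed neighborhood of $0$.

*Schedule.* Let $0<\delta<1$. Divide $[\rho/2,\rho]$ into $2q+1$ equal intervals. In the order traversed, they consist of one damping interval followed by $q$ pairs of a load and a pulse. The profiles $\psi$ and $\omega$ below are rescalings of fixed smooth functions that are constant near the endpoints.

- *Damping:* $L=0$ and $h=\psi'\log(1/\delta)$, where $\psi$ decreases from $0$ to $-2$.
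- *Load $i$:* $h=0$ and $L=\delta\omega K_i$, where $\omega\ge0$ is a bump of integral one.
- *Pulse $i$:* $L=0$ and $h=\psi'\log(1/\delta)$, where $\psi\le1$ starts at $0$, equals $1$ on the middle third and ends at $-1$.

During damping and pulses, $y$ is multiplied by $\delta^{-\psi}$.

*Choice of $K_i$.* Let $A_i=\int\delta^{1-\psi}A\,ds$ over pulse $i$. The weight $\delta^{1-\psi}$ has integral between $c\rho$ and $\rho$. By the mean value theorem, the entry of $\zeta^TA_i$ corresponding to $\varphi$ equals this integral times $\varphi(s_i)$, for some $s_i$ in pulse $i$.

The points $s_i$ are separated by at least $c\rho$. Their $j$th divided difference gives $\max_i|\varphi(s_i)|\ge c\rho^j$. Thus
$$\big|\zeta^T[A_1\ \cdots\ A_q]\big|\ge c\rho^q$$
for all unit $\zeta$, uniformly in $\delta$.

By the Cauchy–Binet formula, $r$ of these columns form a basis whose dual vectors have norm at most $C\rho^{-qr}$. For each selected column of $A_i$, let the corresponding row of $K_i$ be minus its dual vector. Set the other rows to zero. Then $I+A_iK_i$ erases the coordinates selected from $A_i$. Hence, for small $\rho$,
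$$(I+A_qK_q)\cdots(I+A_1K_1)=0,\qquad \|K_i\|\le\kappa:=\rho^{-qr-1}. \tag{19}$$

*Contraction.* Set $\delta=\rho^2\kappa^{-q-1}$ and $\tilde y=y/\delta$. Damping takes initial data $(y_0,z_0)$ to
$$(\tilde y,z)=\big(\delta y_0,\ z_0+O(|y_0|)\big).$$
During a load, $\tilde y'=\omega K_iz$ and $z'=\delta A\tilde y$. In the variables $(\tilde y,z)$, the transition matrices of load $i$ and pulse $i$ are therefore
$$\begin{bmatrix}I&K_i\\0&I\end{bmatrix}+O(\delta\kappa^2)\qquad\text{and}\qquad\begin{bmatrix}\delta I&0\\A_i&I\end{bmatrix}.$$
Their composition differs by $O(\delta\kappa^2)$ from the map
$$(\tilde y,z)\mapsto\big(0,\ A_i\tilde y+(I+A_iK_i)z\big),$$
which has norm $O(\kappa)$. By (19), the complete transition has norm $O(\delta\kappa^{q+1})=O(\rho^2)$. Returning to $y=\delta\tilde y$ and then to $\xi$ costs only a constant factor.

Finally, $\log(1/\delta)=O(\ell(\rho))$ and $\delta\kappa\le1$, which gives (16). ∎

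**Lemma 4.** Let $f(s)=s$ or $f(s)=s^4\ell(s)^2$. With $f_s=df/ds$, set
$$V=f+\tfrac12f_s\,\xi^TH\xi. \tag{20}$$
For every sufficiently small dyadic $s_0$ there is $b_0>0$ such that each trajectory starting at $(s_0,\xi_0)$, $|\xi_0|\le b_0$, satisfies
$$\dot s\le-\tfrac12af_s,\qquad |\xi|\le s^2|\xi_0|/b_0 \tag{21}$$
as long as $s>0$.

*Proof.* In the region $|\xi|\le s^2$, (15) and (16) give
$$\partial_sV=f_s\big(1+O(s^{-3}|\xi|^2)\big),\qquad \xi'=-G(s,0)H\xi+O(s^{-3}|\xi|^2).$$
This yields the first inequality in (21) within that region.

The integral of $\|H\|$ over $[\rho/2,\rho]$ is $O(\ell(\rho))$. By Gronwall's inequality, there is a fixed $k$ such that all transition matrices of (17) within this interval have norm at most $\rho^{-k}$. Likewise, $|\xi(s)|\le\rho^{-k}|\xi(\rho)|$ while the trajectory stays in the region.

If $|\xi(\rho)|\le\rho^{3k+4}$, the trajectory therefore stays in the region throughout the interval. Variation of constants gives, for small $\rho$,
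$$|\xi(\rho/2)|\le\rho|\xi(\rho)|+C\rho^{-3k-2}|\xi(\rho)|^2\le2^{-(3k+4)}|\xi(\rho)|.$$
Induction with $b_0=s_0^{3k+4}$ yields $|\xi(s)|\le\rho^{2k+4}|\xi_0|/b_0$ on every interval. This proves (21). ∎

### C. Terminal Critic

Center the coordinates at the target and take $f=s^4\ell^2$. Let $\varrho(s,\xi)$ be positively homogeneous of degree one, smooth and positive away from $0$, and equal to $s$ on $|\xi|\le s$. Let $\chi_0$ be a cutoff supported in the unit ball and equal to one on the ball of radius $1/2$. Near the origin, define
$$V_0=f(\varrho)+\tfrac12\chi_0\big(\ell(s)\xi/s\big)f_s\,\xi^TH\xi, \tag{22}$$
where the second term is zero for $s\le0$, and $V_0(0)=0$.

On its support, the second term is $O(s^4\ell)$, whereas the first equals $s^4\ell^2$. Thus $V_0$ is positive definite near $0$. By (16), the derivatives of order $j$ of the second term are $O(s^{4-j}\ell^{1+j})$. Consequently,
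$$|D^jV_0(x)|\le C|x|^{4-j}\log^5(1/|x|),\qquad 0\le j\le4. \tag{23}$$
It follows that $V_0\in W^{4,p}$ near $0$ for every finite $p$. By Morrey's inequality, $V_0\in C^{3,\alpha}$ for every $\alpha<1$.

Near the trajectories of Lemma 4, (22) agrees with (20). For $\sigma<s_0$, let $U(\sigma)$ consist of the points with $0<s<\sigma$ on those trajectories for which $|\xi_0|<b_0$. This set is nonempty, open and forward invariant, and its trajectories tend to $0$. By (3) and (21), the cost from any of its points is at most
$$C\int_0^\sigma\frac{s^2}{f_s}\,ds+\tfrac12\sup_{U(\sigma)}V_0\le\frac{C}{\ell(\sigma)}. \tag{24}$$

### D. Collectors

The terminal basin is very thin. The next lemma concentrates a whole cylinder of initial states without using any space outside its cross-section.

**Lemma 5.** Let $[s_-,s_+]\times\{\xi_*\}$ be a segment in a chart of Lemma 2. There are $M\succ0$ and a smooth symmetric $H(s)$, defined for $s>s_-$ and zero for $s\ge s_+$, with the following property. For every sufficiently small ellipsoid
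$$\mathcal E=\{(\xi-\xi_*)^TM(\xi-\xi_*)\le b^2\},$$
the trajectories of
$$s+\tfrac12(\xi-\xi_*)^TH(s)(\xi-\xi_*) \tag{25}$$
starting in $\{s_+\}\times\mathcal E$ satisfy $\xi\in\mathcal E$ and $\dot s\le-a/2$ while $s>s_-$. They also satisfy $|\xi-\xi_*|\le(s-s_-)^2$ on a common interval to the right of $s_-$. The matrix $H$ vanishes near $s_-+\rho$ for every small dyadic $\rho$.

*Proof.* Translate so that $(s_-,\xi_*)=0$. On $(0,s_0]$, where $s_0<s_+$, use Lemma 4 with $f=s$.

On $[s_0,s_+]$, take $H=h(s)M$ with $h\ge0$ supported in the interior. By (15),
$$\tfrac{d}{dt}\,\xi^TM\xi=-2ah\,\xi^TMGM\xi\le0,$$
so every ellipsoid is preserved there. The remaining choice follows the idea of Kaczmarz's successive projections.

Choose $\sigma_1>\dots>\sigma_l$ in $(s_0,s_+)$ such that the spaces $\mathcal R_i=\operatorname{ran}G(\sigma_i,0)$ span $\mathbb R^{n-1}$. Put $\mathcal N_i=\mathcal R_i+\dots+\mathcal R_l$ and $\mathcal N_{l+1}=0$. Choose $\mathcal L_i\subset\mathcal R_i$ with $\mathcal N_i=\mathcal L_i\oplus\mathcal N_{i+1}$, and choose $M$ to make the $\mathcal L_i$ mutually orthogonal. The $M$-orthogonal projection $\Pi_i$ with kernel $\mathcal R_i$ maps $\mathcal N_i$ into $\mathcal N_{i+1}$. Hence $\Pi_l\cdots\Pi_1=0$.

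Let $h$ consist of bumps of mass $T$ at the points $\sigma_i$. As the bumps narrow, the transition matrix of (17) tends to the ordered product of the matrices $e^{-TG(\sigma_i,0)M}$. These tend to $\Pi_i$ as $T\to\infty$.

Thus, for any $\vartheta>0$ and with $M$ fixed, $h$ can be chosen so that $|\xi(s_0)|\le\vartheta|\xi(s_+)|$ for all sufficiently small initial data. For small $\vartheta$, (21) keeps the rest of each trajectory in $\mathcal E$. For small $b$, the bound $\dot s\le-a/2$ also holds on $[s_0,s_+]$. ∎

The function (25) is called a *collector*, and $(s_-,\xi_*)$ is its *tip*. It is *truncated at $\rho$* by setting $H=0$ for $s\le s_-+\rho$, where $\rho$ is small and dyadic. The truncated function is smooth. Below that level, its trajectories have constant $\xi$, with $|\xi-\xi_*|\le\rho^2$.

## VI. Near-Optimality Analysis

**Theorem 2.** Let Assumption 2 hold, let $\mathcal X\subset\mathcal D$ be compact, and let $\varepsilon>0$. There is a positive definite critic $V$ on $\mathcal D$ that is $C^\infty$ away from the origin and $C^{3,\alpha}$ for every $\alpha<1$, whose greedy policy satisfies
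$$J_\infty(x_0)\le V^*(x_0)+\varepsilon$$
for all $x_0\in\mathcal X$ outside a set of Lebesgue measure at most $\varepsilon$.

*Proof.* By (24), fix $U=U(\sigma)$ so that the cost of $V_0$ from $U$ is less than $\varepsilon$.

*Step 1: covering by collectors.* The Vitali theorem is used in the following form [15, Ch. IV]. Suppose that each point of a set belongs to arbitrarily small closed sets of a family, which fill a positive fraction of their circumscribed cubes. The fraction may depend on the point. Then a countable disjoint subfamily covers almost all of the set.

Each point of $\mathcal X\setminus\{0\}$ is the center of arbitrarily small closed coordinate cubes in a chart of Lemma 2. Use only cubes that avoid $0$ and on which $V^*$ oscillates by less than $\varepsilon$. Also require that any trajectory inside the cube costs less than $\varepsilon$ if $\dot s\le-a/2$ and the total drop of its critic equals that of $s$. By (3), this holds for all sufficiently small cubes.

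Select finitely many disjoint cubes covering all but measure $\varepsilon/2$ of $\mathcal X$. In each cube, choose interior levels $s_-<s_+$ close to the bottom face. Apply the Vitali theorem in its cross-section to the ellipsoids of Lemma 5. This gives finitely many collectors in disjoint cylinders. Their parts above $s_+$, called the *starting sets*, can be made to cover all but measure $\varepsilon$ of $\mathcal X$.

*Step 2: connecting arcs.* Let $\beta_i$ be the axis segment from the tip of collector $i$ to the bottom face of its cube. Parametrize it as a trajectory of $s$ that reaches the face at $t=0$. These segments are now extended, one at a time, to disjoint injective arcs $\gamma_i$ that avoid $0$ and end as trajectories of $V_0$ in $U$. Let $\mathcal A$ be the compact set formed by $0$, the other segments and the arcs already constructed.

The running cost is at least $|u|\sqrt{2x^TQx}$, with equality when $|u|^2=2x^TQx$. Call the integral of this lower bound the *weighted length*. It does not depend on the parametrization. Every finite-cost solution comes arbitrarily close to $0\in\overline U$. Hence, by the Chow–Rashevskii theorem, a path on $[0,1]$ joins $\beta_i(0)$ to $U$ with weighted length less than $V^*(\beta_i(0))+\varepsilon$.

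Approximate its control in $L^1$ by a continuous control whose end values are the greedy controls of $s$ and $V_0$ at the two ends of the path. Then approximate uniformly by a polynomial control as in Section V-A. For small $\tau$, use the greedy feedback of $s$ for $t\le\tau/2$, the polynomial control on $[\tau,1-\tau]$, and the greedy feedback of $V_0$ for $t\ge1$. Interpolate smoothly by convex combinations in between.

For sufficiently close approximations and small $\tau$, the result is an arc $\gamma$ with the following properties.

1. The weighted-length bound holds on $[0,1]$, and $\gamma(1)\in U$.
2. For $t\le2\tau$, the arc misses $\mathcal A$ and $\dot s<0$.
3. For $t\ge1-2\tau$, one has $\dot V_0<0$.
4. The arc is analytic on $[\tau,1-\tau]$ and regular on each subinterval of it.

Choose $\tau_1<\tau$ such that every curve sufficiently $C^1$-close to $\gamma$ on $[0,1]$ is injective on its subintervals of length $2\tau_1$. Divide $[\tau,1-\tau]$ into intervals of length at most $\tau_1$. By regularity, each interval supports $n$ smooth control variations that move its terminal state in independent directions. Together they give a finite-dimensional family of arcs. For small parameters, properties 1–3 and this independence persist.

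If $[t_1,t_2]$ contains none of these intervals, then $\gamma(t_1)\ne\gamma(t_2)$ by property 2, property 3 or local injectivity. If it contains one, then $\gamma(t_2)-\gamma(t_1)$ is a submersion as a function of the parameters. The same holds for $\gamma(t)$ when $t\ge2\tau$.

A self-intersection, or an intersection with $\mathcal A$, thus imposes $n\ge3$ independent equations involving at most two free times. The corresponding parameters lie in projections of manifolds of lower dimension than the parameter space, so they form a null set. Choose a small parameter outside it.

Finally, reparametrize the part over $[0,1]$ so that $|u|^2=2x^TQx$, except on short transition pieces that retain the original speed near the ends. The resulting arc $\gamma_i$ costs less than $V^*(\gamma_i(0))+3\varepsilon$ on $[0,\infty)$.

*Step 3: a critic along the arcs.* Let $\Gamma$ be the compact union of $0$ and all the arcs, including the segments $\beta_i$. Assign the value $\int_t^\infty|u|^2$ to $\gamma_i(t)$. This equals $V_0$ on the tail and $s+c_i$ on the initial part, for some constant $c_i$.

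By (14) and a partition of unity, there is a function $V_\Gamma$ near $\Gamma$ having every $\gamma_i$ as a trajectory. It equals $V_0$ near $0$ and $s+c_i$ near $\beta_i$. After its domain is shrunk, it is smooth and positive away from $0$.

*Step 4: patching.* The compact set $\Gamma_+=\{0\}\cup\bigcup_i\gamma_i([0,\infty))$ contains no tip. Choose a small dyadic $\rho_0$ such that it misses the set
$$P_i=\{s_-\le s\le s_-+\rho_0,\ |\xi-\xi_*|\le\rho_0^2\}$$
of every collector.

Follow the collector trajectories from the starting sets down to the level $s_-+\rho_0$. These compact pieces are unaffected by truncation at any $\rho\le\rho_0$. The initial states whose pieces meet $\Gamma_+$ lie in countably many smooth images of two-dimensional sets. Since $n\ge3$, they form a null set.

By continuity of measure, $\Gamma_+$ has a neighborhood $\mathcal O$ that is met only by pieces starting in a set of measure less than $\varepsilon$. Discard those initial states. Take $\mathcal O$ inside the domain of $V_\Gamma$ and disjoint from all the $P_i$. Fix a cutoff $0\le\chi\le1$, compactly supported in $\mathcal O$ and equal to one near $\Gamma_+$.

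Now truncate the collectors at $\rho\le\rho_0$ and add the constants $c_i$. Let $Z_i$ be the compact union of the trajectories from starting set $i$ to the bottom face. These sets are disjoint. Collector $i$ is positive on $Z_i$, since it decreases along each trajectory to $V_\Gamma(\gamma_i(0))>0$. Hence there is a smooth positive function $V_Z$ on $\mathcal D$ that agrees with collector $i$ near $Z_i$ for every $i$. Define
$$V=\chi V_\Gamma+(1-\chi)V_Z.$$
This critic is positive definite and smooth away from $0$. It equals $V_0$ near $0$, so it has the required regularity by (23).

A retained initial state follows its collector down to $s_-$ without entering $\mathcal O$. It then runs within $O(\rho^2)$ of $\beta_i$. For small $\rho$, both $V_\Gamma$ and $V_Z$ equal $s+c_i$ near this part of its path. It therefore arrives within $O(\rho^2)$ of $\gamma_i(0)$.

Near $\Gamma_+$ one has $V=V_\Gamma$, independently of $\rho$. Choose $\sigma_1\le\sigma$ so that $V=V_0$ near $U(\sigma_1)$, and a time at which every $\gamma_i$ lies in $U(\sigma_1)$. For small $\rho$, continuous dependence shows that the trajectory follows $\gamma_i$ into this open set with additional cost less than $\varepsilon$. Its remaining cost is less than $\varepsilon$.

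Including the cost inside the cube and the oscillation of $V^*$ gives $J_\infty(x_0)\le V^*(x_0)+7\varepsilon$ outside a set of measure $2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. ∎

**Remark 4.** By (23), the fourth derivatives of this critic grow at most like $\log^5(1/|x|)$. If they were bounded, Corollary 1 would make the cost infinite almost everywhere. Theorem 2 does not assert asymptotic stability, which [4] excludes, and it does not provide a learning law.

## VII. Example Studies

### A. IBVS

The IBVS model of [1], with constant inverse depth $\theta\ne0$, moves four image points by the same six planar vector fields. With $\mathsf E=x_1\partial_1+x_2\partial_2$, their span has the basis
$$\partial_1,\quad\partial_2,\quad\mathsf E,\quad x_1\partial_2-x_2\partial_1,\quad x_1\mathsf E,\quad x_2\mathsf E.$$
Since $[\partial_i,x_j\mathsf E]=\delta_{ij}\mathsf E+x_j\partial_i$, they generate the eight-dimensional algebra of projective vector fields. A projective field that vanishes at four points, no three collinear, is zero.

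Assumption 2 therefore holds on the component of such configurations that contains the square target of [1], and Theorem 2 applies there. By Corollary 1, a nonnegative $C^{3,1}$ critic gives finite cost only on a set of dimension at most six in $\mathbb R^8$.

### B. Wheeled Mobile Robot

The model is $\dot X=av\cos\psi$, $\dot Y=av\sin\psi$, $\dot\psi=b\omega$, with inputs $(v,\omega)$ and parameters $a,b>0$. One bracket supplies the lateral direction, so Assumption 2 holds with $r=1$. A nonnegative $C^{3,1}$ critic gives finite cost only on a set of dimension at most two.

This model also shows that the sign condition in Corollary 1 cannot be dropped. Take $a=b=1$, place the target at the origin, and let
$$V=\tfrac13X^3+2X\psi^2-7\psi Y.$$
For $X>0$, use coordinates of the type introduced in [8], namely $\psi=X\zeta_1$ and $Y=X^2\zeta_2$, with the time change $d\tau=X\,dt$. The closed loop extends analytically to $(X,\zeta)=0$, where its linearization is
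$$\frac{dX}{d\tau}=-X,\qquad \frac{d\zeta}{d\tau}=\begin{bmatrix}-3&7\\-1&2\end{bmatrix}\zeta.$$
The matrix has trace $-1$ and determinant $1$, so this equilibrium is exponentially stable. On a nonempty open set of initial states, the cost is therefore at most
$$C\int X^2\,dt=C\int X\,d\tau<\infty.$$
This polynomial critic takes negative values arbitrarily close to the target.

## VIII. Conclusion

In this paper, a sharp smoothness threshold is obtained for greedy regulation of underactuated drift-free systems with quadratic cost. Critics of class $C^{3,1}$ that are nonnegative near the target give infinite cost almost everywhere, and the obstruction persists when they are limits of the learning laws considered. For these controllers, ultimate boundedness cannot be improved to infinite-horizon near-optimality by adding neurons or by identifying the model exactly. Under Assumption 2, allowing polylogarithmic growth of the fourth derivatives at the target restores near-optimality outside a set of arbitrarily small measure. Whether such critics can be learned online is left open.

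## References

[1] A. P. Dani and S. Bhasin, "Adaptive actor-critic based optimal regulation for drift-free uncertain nonlinear systems," arXiv:2406.09097, 2024.

[2] K. G. Vamvoudakis and F. L. Lewis, "Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, 2010.

[3] R. Kamalapurkar, P. Walters, and W. E. Dixon, "Model-based reinforcement learning for approximate optimal regulation," *Automatica*, vol. 64, 2016.

[4] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[5] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, 1992.

[6] R. T. M'Closkey and R. M. Murray, "Exponential stabilization of driftless nonlinear control systems using homogeneous feedback," *IEEE Trans. Automat. Control*, vol. 42, 1997.

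[7] M. A. Müller and K. Worthmann, "Quadratic costs do not always work in MPC," *Automatica*, vol. 82, 2017.

[8] A. Astolfi, "Discontinuous control of nonholonomic systems," *Systems Control Lett.*, vol. 27, 1996.

[9] S. T. Dinh, K. Kurdyka, and P. Orro, "Gradient horizontal de fonctions polynomiales," *Ann. Inst. Fourier*, vol. 59, 2009.

[10] S. T. Dinh and K. Kurdyka, "Horizontal gradient of polynomial functions for the standard Engel structure on $\mathbb R^4$," arXiv:1401.5399, 2014.

[11] M. Jones and M. M. Peet, "Bounding the error of value functions in Sobolev norm yields bounds on suboptimality of controller performance," arXiv:2502.15421, 2025.

[12] K. Kunisch and D. Vásquez-Varas, "Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," arXiv:2312.11981, 2023.

[13] A. Bressan and F. S. Priuli, "Nearly optimal patchy feedbacks for minimization problems with free terminal time," arXiv:0708.3897, 2007.

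[14] E. D. Sontag, "Universal nonsingular controls," *Systems Control Lett.*, vol. 19, 1992.

[15] S. Saks, *Theory of the Integral*, 2nd ed., 1937.
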